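# How Close Is a Horizontal Traffic Queue to Processor Sharing? The Sub-linear Case with Finitely Many Ramps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the horizontal traffic queue (HTQ) of Motie and Savla, vehicles join a ring road at Poisson times and drive at a speed equal to the $m$-th power of the gap ahead. The model resembles a processor sharing (PS) queue, except that service is shared unequally. We ask how much of the stationary law of PS survives. We take $m\in(0,1)$ and finitely many ramps, with traffic on every link, and let the arrival rate $\lambda$ grow. The ring then holds of the order of $n=\lambda^{1/(1-m)}$ vehicles. We assume a condition that limits recirculation, which holds whenever some ramp is never driven past. The link occupancies are then asymptotically independent Gaussians, and their Wasserstein distance from the PS product form is $n^{1/3+o(1)}$. The mean queue length exceeds that of PS by at least a constant times $n^{1/3}$, and we compute the exact constant for a link that begins at such a ramp. For one ramp and one-lap trips, we find the exponential rates of both tails and of the mean busy period. The lower tail has exactly the PS rate, while the upper tail is strictly lighter.

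## 1 Introduction

We study the horizontal traffic queue (HTQ) introduced by Motie and Savla [14]. Vehicles enter a ring road at the times of a Poisson process of rate $\lambda$, drive at speed $y^m$ when the vehicle ahead is at distance $y$, and leave when their trips are complete. We determine how closely the stationary law of this queue follows that of processor sharing (PS) as $\lambda\to\infty$. Throughout, $m\in(0,1)$, trips begin and end at finitely many ramps, and every link between consecutive ramps carries traffic.

The question comes from an observation in [14]: the road serves all its vehicles at once, as a PS server does, although it serves them at unequal rates. If all vehicles on a link moved at the speed given by their average gap, the link occupancies would be independent and would depend on the demand only through the link flows. This product form rests on the equal sharing that car following destroys. It is therefore natural to ask whether it remains approximately true, and what error one makes by using it.

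The ring holds of the order of $n=\lambda^{1/(1-m)}$ vehicles. Under a condition that limits recirculation (Assumption 1), Theorem 1 shows that the product form is correct at order $n$ and also at the order $n^{1/2}$ of the fluctuations. It fails at order $n^{1/3}$: the Wasserstein distance between the two laws is $n^{1/3+o(1)}$, and the HTQ has the larger mean. The condition holds for every demand pattern in which some ramp is never driven past.

For the link that begins at such a ramp, Theorem 2 gives the excess exactly. For example, with one ramp and one-lap trips on a ring of length $L$, which is one of the cases simulated in [14],
$$
\mathbb E N=\nu+(0.99619\ldots)\Big(\frac{m\,\nu}{(1-m)^2}\Big)^{1/3}+o(\nu^{1/3}),\qquad \nu=L\lambda^{1/(1-m)} .
$$
In this one-lap case, Theorem 3 compares the tails. Short queues have the same exponential cost as under PS, and the mean busy period is $\exp((1-m+o(1))\nu)$. Long queues are exponentially rarer than under PS. Thus car following makes the road more crowded on average, but less prone to large jams.

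Queues in which the speed on a link depends on its occupancy were used for road traffic by Jain and Smith [10]. The product form for PS networks is classical [12], and its factors in our setting are Conway–Maxwell laws [3]. For $m<1$, the results of [14] concern the service rate and lower bounds on throughput. We know of no earlier comparison of the stationary law of the HTQ with the product form.

Follow-the-leader dynamics are known to converge to the kinematic wave model [6, 9], with a rate obtained in [17]. In that model a road acts on cumulative counts through a variational formula [16]. Our main tools are quantitative versions of this formula. One uses an exponential transform in the spirit of Newell [15], and the other is a discrete form of the adjoint method [7]. Their logarithmic errors have a counterpart in vanishing viscosity [2]. Spectral radius conditions like ours are familiar from network calculus [4]. The cube-root correction to the maximum of a random process with a curved mean, and its constant, are due to Barbour [1], Daniels and Skyrme [5], and Groeneboom [8]; see also [11].

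Section 2 describes the model and the PS benchmark. Section 3 proves deterministic bounds for one stretch of road. Section 4 constructs the steady state and linearizes it. Section 5 contains the three theorems, and Section 6 lists what remains open. Two standard approximations are recorded in the appendix.

### Notations

We put $\alpha=1/(1-m)$ and $\beta=\alpha-1=m\alpha$. The positive constants $c,C$ may change from line to line and never depend on $n$. The Wasserstein distance $d_W$ between two laws is the infimum of $\mathbb E\|X-Y\|_1$ over their couplings.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Borrowing a notation from random matrix theory, we write $X\prec a$, or $X=O_\prec(a)$, if for each $\varepsilon>0$ we have $|X|\le n^\varepsilon a$ w.o.p. Such statements are meant to hold simultaneously for all positions, and for all times bounded by any fixed power of $n$. If $X\prec n^\kappa$ and $\mathbb EX^2$ grows at most polynomially, then $\mathbb E|X|=O(n^{\kappa+\varepsilon})$.

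## 2 The Horizontal Traffic Queue Setup

### 2.1 Ramps, routes and dynamics

Fix $m\in(0,1)$. A ring of length $L$ is cut by $K\ge1$ ramps into links of lengths $\ell_1,\dots,\ell_K$. Vehicles arrive as a Poisson process of rate $\lambda$. Each independently chooses a route $\gamma$ from a finite set, with probability $p_\gamma>0$. A route is a sequence $j(\gamma,1),\dots,j(\gamma,R_\gamma)$ of consecutive links, and it may wind around the ring more than once.

A vehicle is inserted at the start of its first link and removed at the end of its last. In between, its speed is $y^m$, where $y$ is the distance to the next vehicle ahead, and $y=L$ if it is alone. This is the model of [14] when the entry and distance distributions have finite support, except that we allow entry point and distance to be dependent.

The smallest gap does not decrease between arrivals and departures [14, Lemma 1]. Almost surely no vehicle is at a ramp when an arrival occurs. Hence gaps stay positive, the dynamics are well defined, and vehicles enter each link one at a time.

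A *visit* is a pair $v=(\gamma,r)$ with $1\le r\le R_\gamma$. We write $p_v=p_\gamma$ and $j(v)=j(\gamma,r)$. The mean number of visits to link $j$ per trip is
$$J_j=\sum_{v:\,j(v)=j}p_v .$$
We assume throughout that $J_j>0$ for every $j$. Let $N_j(t)$ be the number of vehicles on link $j$, and let $N=\sum_jN_j$. Without a time argument, these symbols refer to the steady state, which is constructed in Proposition 1.

### 2.2 The processor sharing benchmark

Suppose instead that every vehicle on link $j$ moved at speed $(\ell_j/N_j)^m$. The links would form a network of symmetric queues, whose stationary law [12, Chapter 3] is
$$
\pi=\bigotimes_{j=1}^K\pi_{n_j},\qquad \pi_\nu(k)\propto\Big(\frac{\nu^k}{k!}\Big)^{1-m},\qquad n_j=\ell_j(\lambda J_j)^\alpha .
$$
We use only this explicit law.

### 2.3 Problem statement

We compare the law of $(N_1,\dots,N_K)$ with $\pi$ as $n=\lambda^\alpha\to\infty$, all other data being fixed. Define the matrix
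$$
\mathsf M_{ji}=\frac1{J_j}\sum_{(\gamma,r):\,j(\gamma,r)=j}p_\gamma\,\#\{r'<r:\ j(\gamma,r')=i\}.
$$
This is the mean number of times that a vehicle entering link $j$ has already crossed link $i$.

**Assumption 1 (Limited Recirculation).** The spectral radius of $\mathsf M$ is less than $1/2$.

*Remark 1.* Call a ramp *terminal* if no route drives past it; routes may begin or end there. If there is a terminal ramp, then $\mathsf M$ is nilpotent and Assumption 1 holds.

The assumption also covers some rings with no terminal ramp. Suppose that the entry ramp is uniform and independent of the number $R$ of links travelled. Every row of $\mathsf M$ then sums to $\mathbb E[R(R-1)]/(2\,\mathbb ER)$, so the assumption reads $\mathbb ER^2<2\,\mathbb ER$.

Multiplying lengths by $n$ and times by $n^{1-m}=\lambda$ preserves the equation $\dot x=y^m$. **In all proofs we therefore take the arrival rate to be $1$ and the length of link $j$ to be $n\ell_j$, with $n\ge1$.** In these units we set
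$$\tau_j=n\ell_jJ_j^\beta,\qquad u_j=\alpha\tau_j,\qquad\text{so that } n_j=J_j\tau_j .$$
In an evenly spaced flow of rate $J_j$, a vehicle crosses link $j$ in time $\tau_j$. The longer time $u_j$ will turn out to be the crossing time of a small disturbance.

## 3 Service Curve Properties of the Horizontal Traffic Queue

This section is deterministic. A *stretch* is an arc $[0,\ell)$ with no ramp in its interior. Vehicles leave it in the order in which they enter. We observe it from time $0$ and number its vehicles $1,2,\dots$ in that order, giving a new number to any vehicle that comes round again.

Let $t_k$ be the entry time of vehicle $k$, with $t_k=0$ for the vehicles present initially. Let $x_k(t)$ be its position, extended by $0$ before entry and by $\ell$ after exit, and put $x_0\equiv\ell$. While vehicle $k$ is in the stretch,
$$
\dot x_k\ge(x_{k-1}-x_k)^m,\quad\text{with equality unless $k$ is the front vehicle of the stretch.}\tag{1}
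$$
In this section, $N(t)$ counts the vehicles in the stretch and $A[s,t]$ counts the indices $k$ with $t_k\in[s,t]$.

An evenly spaced flow of rate $q$ puts $\ell q^\alpha$ vehicles on the stretch. Accordingly, for $u\ge0$ we define the *service curves*
$$
\sigma^{q_0}_\ell(u)=\max_{q\ge q_0}\,(qu-\ell q^\alpha),\qquad \sigma_\ell(u)=\sigma^0_\ell(u)=mu\Big(\frac{u}{\alpha\ell}\Big)^{1/\beta}.
$$
The unconstrained maximizer is $q=\sigma_\ell'(u)=(u/(\alpha\ell))^{1/\beta}$, and $\sigma_\ell$ is homogeneous of degree $1/m$. By convex duality,
$$
\max_{u\ge0}\,(qu-\sigma_\ell(u))=\ell q^\alpha,\quad\text{attained only at }u=\alpha\ell q^\beta.\tag{2}
$$

**Lemma 1 (Comparison and Clearing Time).**

(a) *Let $\ell\ge Z_0\ge Z_1\ge\cdots$ be functions of time that are Lipschitz apart from finitely many downward jumps. Suppose that, for $k\ge1$, we have $\dot Z_k\le(Z_{k-1}-Z_k)^m$ almost everywhere and $Z_k(t_k)\le x_k(t_k)$. Then $Z_k\le x_k$ from time $t_k$ on.*

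(b) *If the first $k$ vehicles are within distance $\delta$ of the end, they all leave within time $2\alpha\delta^{1-m}k^m$.*

*Proof.* (a) We use induction on $k$. At a time after $t_k$ at which $Z_k>x_k$, vehicle $k$ is in the stretch. Then (1) gives
$$\dot x_k\ge(x_{k-1}-x_k)^m\ge(Z_{k-1}-Z_k)^m\ge\dot Z_k .$$
Hence $Z_k-x_k$ cannot become positive.

(b) Let $T=2\alpha\delta^{1-m}k^m$ and $Z_i(t)=\ell-\delta(1+i/k)(1-t/T)^\alpha$ for $0\le i\le k$. Then $\dot Z_i\le(\delta/k)^m(1-t/T)^\beta=(Z_{i-1}-Z_i)^m$, and (a) applies on $[0,T]$. ∎

**Lemma 2 (Guaranteed Service).** *Let $q_0>0$ and $t\ge1$, and suppose that $A[0,t]\le\bar k$, where $\bar k\ge1$. There is a constant $C=C(m,q_0)$ such that, with $\ell'=\ell+C\log(\bar k+2)$,*
$$
N(t)\le\sup_{1\le u\le t}\big\{A[t-u,t]-\sigma^{q_0}_{\ell'}(u-1)\big\}.
$$

*Proof.* Put $Y=q_0^{-\alpha}$ and $b=\alpha Y$. Let $X^0_k\equiv\ell$, and for $i\ge1$ and $s\ge t_i$ let
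$$
X^i_k(s)=\max_{0\le y\le Y}\{y^m(s-t_i)-(k-i)y\}.
$$
If $y_*$ is a maximizer, then $g_i:=X^i_{k-1}-X^i_k$ lies in $[y_*,Y]$. Hence $\dot X^i_k=y_*^m\le g_i^m$ almost everywhere. For $i=0$ we have $g_0=0=\dot X^0_k$. Define
$$
Z_k(s)=-b\log\sum_i e^{-X^i_k(s)/b},
$$
where the sum runs over $i=0$ and all $i\ge 1$ with $t_i\le s$. With probability weights $w_i\propto e^{-X^i_k/b}$, we have
$$
\dot Z_k\le\sum_iw_ig_i^m,\qquad e^{-(Z_{k-1}-Z_k)/b}=\sum_iw_ie^{-g_i/b}.
$$
The function $z\mapsto(-b\log z)^m$ is concave on $[e^{-(1-m)},1]$, and $g_i/b\le1-m$. Jensen's inequality therefore gives $\dot Z_k\le(Z_{k-1}-Z_k)^m$. Moreover $Z_k\le Z_{k-1}\le\ell$, all jumps are downward, and $Z_k(t_k)\le X_k^k(t_k)=0$. By Lemma 1(a), $x_k\ge Z_k$ from time $t_k$ on.

Choose $\delta$ with $2\alpha\delta^{1-m}\bar k^m=1$, and choose $C$ so that $b\bar k\,e^{-(\ell'-\ell)/b}\le\delta$. Let $s=t-1$. Suppose that a vehicle $k$ with $t_k\le s$ satisfies
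$$
k-i\le\sigma^{q_0}_{\ell'}(s-t_i)\quad\text{for all }i\ge1\text{ with }t_i\le s.\tag{3}
$$
Taking $y=q^{-\alpha}$, where $q$ attains the maximum that defines the right side, shows that $X^i_k(s)\ge\ell'$ for each such $i$. Hence $x_k(s)\ge Z_k(s)\ge\ell-\delta$, and vehicle $k$ has left by time $t$ by Lemma 1(b).

If every vehicle present at time $t$ entered after $s$, the term $u=1$ proves the lemma. Otherwise the front vehicle $k$ at time $t$ violates (3) for some $i$, and
$$N(t)=A[0,t]-k+1\le A[t_i,t]-\sigma^{q_0}_{\ell'}(t-1-t_i).\qquad∎$$

A bound in the other direction needs a speed limit, because the front vehicle may have a large gap beyond the end of the stretch.

**Lemma 3 (Maximal Service).** *Let $0\le u<t$, and suppose that all speeds in the stretch are at most $V$ during $[t-u,t]$. Then, with $C=C(m)$,*
$$
N(t)\ge A[t-u,t]-\sigma_\ell(u)-C\,\frac{Vu}{\ell}\,\log\big(A[t-u,t]+2\big).
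$$

*Proof.* By scaling we may take $\ell=1$, and we write $\sigma=\sigma_1$. Move the time origin to $t-u$, and renumber the vehicles that enter during $[0,u]$ as $0,\dots,\bar k-1$. Let $D(s)$ count those that have left by time $s$. Put
$$F(s)=\sigma(s)+bVs,\qquad b=b_0\log(\bar k+2)\ge4 .$$
We show that $D(u)\le F(u)$ if $b_0=b_0(m)$ is large enough. The constants below do not depend on $b_0$.

Suppose that $D(u)>F(u)$. Among the vehicles that leave by time $u$, choose a vehicle $k$, with exit time $T$, that maximizes $(k+1)/F(T)$. Then
$$k+1>F(T),\qquad D(pT)\le(k+1)\,F(pT)/F(T)\quad(0\le p\le 1).$$
Since $VT\ge1$, it follows that $k\ge4$ and
$$
\sigma(T)\le k-bVT/2.\tag{4}
$$

By (1) and concavity, the speeds in the stretch of vehicles $0,\dots,k$ sum to at most $V+(k+1)^{1-m}$. These vehicles cover a total distance $k+1$ by time $T$, so $k+1\le2VT+(2T)^{1/m}$. As $2VT\le(k+1)/2$, we obtain $F(T)<k+1\le C\sigma(T)$. Now
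$$F(pT)=pF(T)-(p-p^{1/m})\sigma(T).$$
Hence, for some $c=c(m)\in(0,1/2]$,
$$
D(pT)\le1+kp-ckp(1-p).\tag{5}
$$

For $s=pT$, let $S$ be binomial with parameters $(k,p)$, and put $z(s)=\mathbb E\,x_S(s)$. Then $z(0)=0$ and $z(T)=1$. Differentiating the binomial weights gives
$$
\dot z(s)=\mathbb E\Big[\dot x_S-\frac Ss\,(x_{S-1}-x_S)\Big],
$$
where the second term is zero if $S=0$. The bracket never exceeds $V$.

Let $G$ be the event that $S$ exceeds the right side of (5). By Bernstein's inequality, $\mathbb P(G^c)\le Ce^{-c'kp(1-p)}$. The integral of this bound over $p\in[0,1]$ is at most $C/k$.

On $G$ we have $S>kp/2$, and vehicle $S-1$ has not left. Thus $\dot x_S\le(x_{S-1}-x_S)^m$, and the bracket is at most
$$
\max_{y\ge0}\Big(y^m-\frac Ss\,y\Big)=\frac1T\Big(\frac{\sigma(T)}k\Big)^\beta\Big(\frac{kp}S\Big)^\beta .
$$
For $w\ge0$ we have $w^{-\beta}\mathbf 1_{w>1/2}\le1-\beta(w-1)+C(w-1)^2$. Therefore
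$$\mathbb E[(kp/S)^\beta;G]\le\min\{2^\beta,\,1+C/(kp)\}.$$
Integrating $\dot z$ and using (4), we get
$$
1\le\Big(\frac{\sigma(T)}k\Big)^\beta\Big(1+\frac{C\log k}k\Big)+\frac{CVT}k\le1-\min(1,\beta)\frac{bVT}{2k}+\frac{C(\log k+VT)}k .
$$
Since $VT\ge1$ and $k<\bar k$, this is false for large $b_0$. ∎

## 4 Steady State Properties of the Horizontal Traffic Queue

Let $\Pi_\gamma$ be the counting process of arrivals with route $\gamma$, normalized by $\Pi_\gamma(0)=0$.

### 4.1 Existence and a Tail Bound

**Proposition 1.** *The busy period has finite mean, so the HTQ has a stationary version. It satisfies $\mathbb P(N>k)\le2e^{-k}$ for all $k\ge C_0n$, where $C_0\ge1$ does not depend on $n$.*

*Proof.* Start from an empty ring. By Lemma 1(b), as long as $N\le k$, every vehicle completes its trip within time $C_1n^{1-m}k^m$. Let $s_0=0$ and $s_i=s_{i-1}+C_1n^{1-m}(2^ik)^m$. Let $S_i$ be the maximum of $N$ on $[t-s_i,t]$.

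If $S_i\le2^ik$, all vehicles present at time $t-s_i$ have left by time $t-s_{i-1}$. Then $S_{i-1}$ is at most the number of arrivals in $(t-s_i,t]$. Also $S_i\le2^ik$ for all large $i$. By downward induction, $N(t)\le k$ unless one of these intervals contains more than $2^{i-1}k$ arrivals.

For $k\ge C_0n$ with $C_0$ large, we have $s_i\le e^{-2}2^{i-1}k$. The Poisson tail bound then gives
$$\mathbb P(N(t)>k)\le\sum_{i\ge1}e^{-2^{i-1}k}\le2e^{-k}.$$

From a state with $N\le k$, a pause in arrivals of length $C_1n^{1-m}k^m$ empties the ring. So $\mathbb P(N(t)=0)$ is bounded away from zero as $t\to\infty$. Busy and idle periods form an alternating renewal process, and hence the busy period has finite mean. The tail bound passes to the stationary limit. ∎

From now on the HTQ is stationary on $\mathbb R$. For $v=(\gamma,r)$, let $A_v(t)$ be $\Pi_\gamma(t)$ minus the number of vehicles of route $\gamma$ that have arrived but have not yet begun visit $v$. Then $A_j=\sum_{j(v)=j}A_v$ counts the entries to link $j$. The subtracted terms are stationary and integrable, so $\mathbb EA_j[s,t]=J_j(t-s)$.

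Proposition 1, Lemma 1(b) and a union bound show that, w.o.p.,
$$
N(t)\le Cn,\qquad\text{every trip lasts at most }Cn,\qquad A_j[t-u,t]\le C(n+u).\tag{6}
$$
Proposition 1 also gives polynomial bounds on the second moments of the counts used below.

Let $N_{j,x}$ count the vehicles in the initial part $[0,x)$ of link $j$, and set $q_0=3^{-1/\beta}J_j$. We apply Lemma 2 on $[t-Hn,t]$, where $H$ is a large constant. The term that includes the initial vehicles is at most $C(1+H)n-cH^{1/m}n$, which is negative. Hence, w.o.p.,
$$
N_{j,x}(t)\le\sup_{1\le u\le Hn}\big\{A_j[t-u,t]-\sigma^{q_0}_{x+C\log n}(u-1)\big\}.\tag{7}
$$

### 4.2 The Linearized Network

Assumption 1 is in force for the rest of this section. Let $\xi_\gamma(t)=\Pi_\gamma(t)-p_\gamma t$, and for $v=(\gamma,r)$ let $T_v=\sum_{r'<r}\tau_{j(\gamma,r')}$.

We shall approximate the crossing time of link $j$, for a vehicle entering at time $t$, by $\tau_j+\theta_j(t)$. We shall approximate the fluctuation of $A_j$ by $a_j$. These processes are defined by
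$$
\begin{aligned}
\Theta_v(t)&=\sum_{r'<r}\theta_{j(\gamma,r')}\big(t+T_{(\gamma,r')}\big),& a_v(t)&=\xi_\gamma(t-T_v)-p_\gamma\Theta_v(t-T_v),\\
a_j(t)&=\sum_{j(v)=j}a_v(t),&\theta_j(t)&=\frac{a_j(t)-a_j(t-\beta\tau_j)}{J_j}.
\end{aligned}\tag{8}
$$

Substitution turns (8) into $\theta=f+\mathcal T\theta$. Here $f_j$ is a finite linear combination of increments of the $\xi_\gamma$ over intervals of length $\beta\tau_j$. The term $(\mathcal T\theta)_j(t)$ is a linear combination of values $\theta_i(t-s)$ with $cn\le s\le Cn$, in which the absolute coefficients of $\theta_i$ sum to at most $2\mathsf M_{ji}$.

By Assumption 1, the total coefficient mass of $\mathcal T^k$ decays geometrically. We take the solution $\theta=\sum_{k\ge0}\mathcal T^kf$. Since $\sup_t|\xi_\gamma(t)|/(1+|t|)\prec1$, the terms with $k>\log^2n$ contribute $O_\prec(1)$. Poisson concentration, applied to the remaining terms, gives
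$$
\theta_j\prec n^{1/2},\qquad |g(t)-g(s)|\prec1+|t-s|^{1/2}\quad\text{for }g\in\{\xi_\gamma,\theta_j,\Theta_v,a_j\}.\tag{9}
$$

The next lemma is the source of the product form. A link delays the total flow by $u_j$ and the mixture of routes by $\tau_j$, and these two components are orthogonal.

**Lemma 4 (Independence in the Linearized Network).** *Replace the $\xi_\gamma$ in (8) by independent two-sided Brownian motions with variance $p_\gamma$ per unit time. Then the variables $a_j(0)-a_j(-u_j)$, $1\le j\le K$, are independent centered Gaussians with variances $\alpha n_j$.*

*Proof.* Let $w_j=(a_v/\sqrt{p_v})_{j(v)=j}$, and let $P_j$ be the orthogonal projection onto the vector $(\sqrt{p_v})_{j(v)=j}$. Thus $(P_jw_j)_v=\sqrt{p_v}\,a_j/J_j$. Define the output of link $j$ by
$$
o_j(t)=(I-P_j)\,w_j(t-\tau_j)+P_j\,w_j(t-u_j).
$$
By (8), for $j=j(\gamma,r)$ and $r<R_\gamma$,
$$a_{(\gamma,r+1)}(t+\tau_j)=a_{(\gamma,r)}(t)-p_\gamma\theta_j(t).$$
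This says that coordinate $(\gamma,r+1)$ of $w$ equals coordinate $(\gamma,r)$ of $o$. Coordinate $(\gamma,1)$ of $w$ is $\xi_\gamma/\sqrt{p_\gamma}$.

The *content* at time $t$ consists of the increments of $(I-P_j)w_j$ on $[t-\tau_j,t]$ and of $P_jw_j$ on $[t-u_j,t]$, for all $j$. Call it *white* if these are the increments of independent standard Brownian motions in the respective subspaces.

We build a second solution $\tilde w$. For $t\le0$ it is a standard Brownian motion independent of $\xi$. For $t>0$ its increments follow the recursion just described. Its content at time $0$ is white.

Suppose that its content is white at time $t$, and let $h=\min_j\tau_j$. The output increments on $[t,t+h]$ are assembled from the oldest parts of the content. They form a standard Brownian motion independent of the rest of the content. The increments of $\tilde w$ on $[t,t+h]$ are distinct coordinates of this motion and of the new external noise. They too form a standard Brownian motion independent of the rest. So the content is white at time $t+h$, and hence at every multiple of $h$.

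The process $\tilde\theta$ associated with $\tilde w$ depends only on increments, and it satisfies $\tilde\theta=f+\mathcal T\tilde\theta$ at large times. Thus $\theta-\tilde\theta\to0$ as $t\to\infty$. By (8), the increments of $a_j-\tilde a_j$ over $[t-u_j,t]$ also tend to zero. The $a_j$ have jointly stationary increments, so the required law is that of a white content. The variances are $J_ju_j=\alpha n_j$. ∎

### 4.3 Accuracy of the Linearization

Write $\sigma_j$ for $\sigma_{n\ell_j}$.

**Proposition 2.** *Under Assumption 1,*
$$A_j(t)-A_j(s)=J_j(t-s)+a_j(t)-a_j(s)+O_\prec(n^{1/3}),\tag{10}$$
$$N_j(t)=n_j+a_j(t)-a_j(t-u_j)+O_\prec(n^{1/3}),\tag{11}$$
$$N_j(t)=\sup_{u_j/2\le u\le2u_j}\{A_j[t-u,t]-\sigma_j(u)\}+O_\prec(n^{m/3}).\tag{12}$$

*Proof.* Suppose that all speeds are $O_\prec(n^\kappa)$ for some $\kappa\in(0,m]$. This holds with $\kappa=m$, because no gap exceeds $nL$. Put $\mathcal E=n^{\max(\kappa,1/3)}$. We first prove (10) and (11) with error $\mathcal E$, and then improve $\kappa$.

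The *defect* of a crossing of link $j$ that begins at time $s$ is the absolute difference between its duration and $\tau_j+\theta_j(s)$. Let $d_j(t_0)$ be the largest defect among the crossings of link $j$ that begin in $[-t_0,t_0]$. By (6) and (9), $d_j(t_0)\prec n$.

We shall bound the vector $d(t_0)$ in terms of $d:=d(t_0+C_2n)$. By (6), the constant $C_2$ can be chosen so that $d$ covers all the crossings used in Steps 1–3.

Let $\Delta$ denote any quantity bounded in absolute value by $C\|d\|_1/\log n+O_\prec(\mathcal E)$. Call two times *close* if they differ by at most $C\|d\|_1+O_\prec(n^{1/2}+\mathcal E)$. Since $n^\varepsilon\sqrt z\le z/\log n+n^{2\varepsilon}\log n$, each function $g$ in (9) satisfies
$$
g(t)-g(s)=\Delta\quad\text{when $s$ and $t$ are close.}\tag{13}
$$

*Step 1: entries.* Let $v=(\gamma,r)$ and $d_v=\sum_{r'<r}d_{j(\gamma,r')}$. By induction on $r$ and (13), a vehicle of route $\gamma$ that arrives at time $s$ begins visit $v$ at time $s+T_v+\Theta_v(s)$, up to an error of at most $d_v+|\Delta|$.

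Fix $t$ and put $s_0=t-T_v-\Theta_v(t-T_v)$. If $s$ is not close to $t-T_v$, the visit begins by time $t$ exactly when $s<s_0$. If $s$ is close to $t-T_v$, then (13) lets us replace $\Theta_v(s)$ by $\Theta_v(t-T_v)$. Therefore
$$
\Pi_\gamma(s_0-d_v-|\Delta|)\le A_v(t)\le\Pi_\gamma(s_0+d_v+|\Delta|).
$$
Applying (13) to $\xi_\gamma$ gives $|A_v(t)-p_\gamma(t-T_v)-a_v(t)|\le p_\gamma d_v+|\Delta|$. We sum over the visits to link $j$. With $z_j=\sum_{j(v)=j}p_vT_v$, this yields
$$
|A_j(t)-J_jt+z_j-a_j(t)|\le e_j,\qquad e_j:=J_j(\mathsf Md)_j+|\Delta|.\tag{14}
$$

*Step 2: passage along a link.* Write $J=J_j$. For $0<x\le n\ell_j$, put $u(x)=\alpha xJ^\beta$ and $D_{j,x}=A_j-N_{j,x}$. We claim that
$$
\big|D_{j,x}(t)-Jt+z_j+xJ^\alpha-a_j(t-u(x))\big|\le e_j+O_\prec(\mathcal E).\tag{15}
$$
Lemma 3 with $u=u(x)$ gives
$$D_{j,x}(t)\le A_j(t-u(x))+\sigma_x(u(x))+O_\prec(n^\kappa).$$
Together with (2) and (14), this proves the upper bound in (15).

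For the lower bound we use (7). Choose $q=J\pm n^{-1/3}$, with the sign of $u-u(x)$. A Taylor expansion gives
$$
\sigma^{q_0}_{x+C\log n}(u-1)\ge Ju-xJ^\alpha+n^{-1/3}|u-u(x)|-Cn^{1/3}.
$$
By (9),
$$
a_j(t-u)\ge a_j(t-u(x))-n^{-1/3}|u-u(x)|-O_\prec(n^{1/3}).
$$
Inserting these two bounds and (14) into (7) completes the proof of (15).

*Step 3: closing the loop.* Consider a crossing of link $j$ that lasts from time $s\in[-t_0,t_0]$ to time $s'$. Vehicles leave in order, so $D_{j,n\ell_j}(s')=A_j(s)$. By (14) and (15),
$$
\big|J_j(s'-s-\tau_j)-a_j(s)+a_j(s'-u_j)\big|\le2e_j+O_\prec(\mathcal E).
$$
By (6) and (9), this shows that $s'$ is close to $s+\tau_j$. So (13) lets us replace $s'-u_j$ by $s-\beta\tau_j$. By the definition of $\theta_j$, we conclude that
$$
d_j(t_0)\le2\big(\mathsf M\,d(t_0+C_2n)\big)_j+\frac{C}{\log n}\,\|d(t_0+C_2n)\|_1+O_\prec(\mathcal E).
$$
For large $n$, the matrix in this inequality is dominated by a fixed matrix of spectral radius less than $1$. Iterating $\lceil\log^2n\rceil$ times gives $d_j(t_0)\prec\mathcal E$. Hence (10) holds with error $\mathcal E$, and
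$$
N_{j,x}(t)=xJ_j^\alpha+a_j(t)-a_j(t-u(x))+O_\prec(\mathcal E).\tag{16}
$$

*Step 4: improving the speed bound.* Suppose that an arc of length $y$ inside a link is empty. Subtracting (16) at its two ends and using (9), we get $y\prec y^{1/2}+\mathcal E$, and so $y\prec\mathcal E$. In particular, w.o.p. no link is empty, and every gap consists of at most two such arcs. All speeds are therefore $O_\prec(\mathcal E^m)$.

We may thus replace $\kappa$ by $m\max(\kappa,1/3)$. After finitely many rounds we reach $\kappa=m/3$ and $\mathcal E=n^{1/3}$. This proves (10) and (11).

*Step 5: the variational formula.* Lemma 3 with $V\prec n^{m/3}$ gives the lower bound in (12). For the upper bound, take $x=n\ell_j$ in (7). The maximizing flows $q$ are bounded for $u\le Hn$, so the service curve there can be replaced by $\sigma^{q_0}_{n\ell_j}(u)$ at a cost of $O(\log n)$. This curve equals $\sigma_j(u)$ for $u\ge u_j/3$.

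The concave function $J_ju-\sigma^{q_0}_{n\ell_j}(u)$ equals $n_j$ at $u_j$, and it is at most $n_j-cn$ outside $[u_j/2,2u_j]$. By (9) and (10), $A_j[t-u,t]=J_ju+O_\prec(n^{1/2})$ for $u\le Hn$. So w.o.p. the supremum can be restricted to $[u_j/2,2u_j]$. ∎

## 5 Queue Length and Busy Period Analysis

### 5.1 Distance from the Product Form

**Theorem 1.** *Consider the HTQ of Section 2.1 under Assumption 1. There is $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $n=\lambda^{1/(1-m)}$,*
$$
cn^{1/3}\le d_W\big(\mathrm{Law}(N_1,\dots,N_K),\,\pi\big)\le n^{1/3+\varepsilon}.
$$
*The mean $\mathbb EN$ exceeds the mean total under $\pi$ by at least $cn^{1/3}$. The variables $(N_j-n_j)/\sqrt{n_j/(1-m)}$ converge jointly in law to independent standard Gaussians.*

*Proof.* Couple each $\xi_\gamma$ with a Brownian motion on $[-n^2,n^2]$, using Lemma 5. Since the series that solves (8) has geometrically decaying coefficients, this changes $a_j(0)-a_j(-u_j)$ by $O_\prec(1)$. By (11) and Lemma 4, the law of $(N_j)_j$ is within Wasserstein distance $O(n^{1/3+\varepsilon})$ of $\bigotimes_j\mathcal N(n_j,\alpha n_j)$, for every $\varepsilon>0$. This proves the Gaussian limit. With Lemma 6, it also proves the upper bound.

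By Lemma 6, the remaining claims follow once we show that $\mathbb EN\ge\sum_jn_j+cn^{1/3}$. Taking $u=u_j$ in (12) and using (2) gives $\mathbb EN_j\ge n_j-o(n^{1/3})$ for every $j$.

Now let $j$ be a link on which some route begins. Put $h=\eta n^{2/3}$, where $\eta>0$ is a small constant, and put $s=-u_j-h$. Let $X$ count the entries to link $j$ during $[s,s+h)$. We keep only $u=u_j$ and $u=u_j+h$ in (12). Since $\sigma_j(u_j+h)-\sigma_j(u_j)=J_jh+O(h^2/n)$ and $\mathbb EX=J_jh$, we get
$$
\mathbb EN_j\ge n_j+\tfrac12\,\mathbb E|X-\mathbb EX|-Ch^2/n-o(n^{1/3}).\tag{17}
$$
Write $X=X_1+X_2$, where $X_1$ counts new arrivals and $X_2$ counts vehicles that continue from the preceding link $i$. The variable $X_1$ is Poisson with mean at least $ch$, and it is independent of the history before time $s$.

We claim that $X_2$ is almost determined by that history. By (12), the number of exits from link $i$ during the window is, up to $O_\prec(n^{m/3})$,
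$$
\inf_{u_i/2\le u\le2u_i}\{A_i(s+h-u)+\sigma_i(u)\}-A_i(s)+N_i(s).
$$
This quantity is known at time $s$, because $h<u_i/2$. By (9)–(11), the number of exits is w.o.p. smaller than $N_i(s)$. The exiting vehicles are therefore the foremost ones on link $i$ at time $s$, and their routes are known at that time. So $X_2$ differs by $O_\prec(n^{m/3})$ from a variable that lies in $[0,N_i(s)]$ and is independent of $X_1$. Consequently,
$$
\mathbb E|X-\mathbb EX|\ge\inf_z\mathbb E|X_1-z|-o(n^{1/3})\ge c\sqrt h-o(n^{1/3}).
$$
Now (17) gives $\mathbb EN_j-n_j\ge(c\sqrt\eta-C\eta^2-o(1))\,n^{1/3}$. The coefficient is positive for small $\eta$. ∎

*Remark 2.* Suppose in addition that all the $J_j$ are equal, and let $\bar\psi=\sum_jJ_j\ell_j$ be the mean trip length. The proof shows that the law of $N$ is within distance $n^{1/3+\varepsilon}$ of $\pi_\nu$, where $\nu=L(\lambda\bar\psi/L)^\alpha$. This is the law of the single PS queue in which every vehicle moves at speed $(L/N)^m$. To this accuracy, the trip distribution matters only through its mean.

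If the $J_j$ are not all equal, Jensen's inequality shows that the single PS queue underestimates $\mathbb EN$ already at order $n$.

### 5.2 The Cube-Root Correction

Let $W$ be a standard two-sided Brownian motion. The constant
$$
\mu=\mathbb E\max_{t\in\mathbb R}\,\big(W(t)-t^2/2\big)=0.9961930\ldots
$$
has an integral representation in terms of Airy functions [5], [11, Theorem 2.1].

**Theorem 2.** *In the HTQ of Section 2.1, suppose that link $j$ begins at a terminal ramp. Then, for every $\varepsilon>0$, as $\lambda\to\infty$,*
$$
\mathbb EN_j=n_j+\mu\Big(\frac{m\,n_j}{(1-m)^2}\Big)^{1/3}+O(n^{m/3+\varepsilon}).
$$

*Proof.* Assumption 1 holds by Remark 1, and $A_j$ is a Poisson process of rate $J_j$. By Lemma 5, we may write $A_j[-u,0]=J_ju+W(J_ju)+O_\prec(1)$ for $u\le2u_j$.

Put $z=J_j(u-u_j)$. Since $\sigma_j''(u_j)=J_j/(\beta u_j)$,
$$
J_ju-\sigma_j(u)=n_j-\frac{z^2}{2\alpha\beta n_j}+O\Big(\frac{|z|^3}{n^2}\Big).
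$$
The left side is also at most $n_j-cz^2/n$ throughout $[u_j/2,2u_j]$.

The process $\widetilde W(z)=W(\alpha n_j+z)-W(\alpha n_j)$ is a two-sided Brownian motion, and $|\widetilde W(z)|\prec1+|z|^{1/2}$. Hence only $|z|\prec n^{2/3}$ matters in (12), and there the cubic term is $O_\prec(1)$. It follows that
$$
N_j(0)=n_j+W(\alpha n_j)+\max_{z\in\mathbb R}\Big\{\widetilde W(z)-\frac{z^2}{2\alpha\beta n_j}\Big\}+O_\prec(n^{m/3}).
$$
By Brownian scaling, the maximum has mean $\mu(\alpha\beta n_j)^{1/3}$. Taking expectations proves the theorem. ∎

### 5.3 Tails and Busy Period for One-Lap Trips

Let $\Lambda(q)=q\log q-q+1$ and $\sigma=\sigma_1$. By Stirling's formula, both tails of $\pi_\nu$ at level $x\nu$ decay at the exponential rate $(1-m)\Lambda(x)$.

**Theorem 3.** *Let $m\in(0,1)$, let there be one ramp, and let every trip be one lap. Put $\nu=L\lambda^{1/(1-m)}$. As $\lambda\to\infty$,*
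$$
\nu^{-1}\log\mathbb P(N\le x\nu)\to-(1-m)\Lambda(x)\qquad(0\le x\le1),
$$
$$
\nu^{-1}\log\mathbb P(N\ge x\nu)\to-I(x),\qquad I(x)=\min_{u>0}\,u\,\Lambda\Big(\frac{x+\sigma(u)}u\Big)\qquad(x>1).
$$
*Moreover, $I(x)>(1-m)\Lambda(x)$ for every $x>1$, and the busy period $B$ satisfies $\log\mathbb EB\sim(1-m)\nu$.*

*Proof.* In our units the ring has length $\nu$. Let $A(u)$ count the arrivals in $[-\nu u,0]$, and put
$$Q=\sup_{0\le u\le H}\{A(u)/\nu-\sigma(u)\}.$$

For a large constant $H$, Proposition 1 shows that $N(-H\nu)\le H\nu$ and $A(H)\le e^2H\nu$ outside an event of probability at most $3e^{-H\nu}$. Suppose that these two bounds hold.

Lemma 3 with $V=\nu^m$ gives $N(0)/\nu\ge Q-o(1)$. In Lemma 2, the term that includes the initial vehicles is negative, as in (7). Since $\sigma_1^{q_0}\ge\sigma-q_0^\alpha$, that lemma gives $N(0)/\nu\le Q+q_0^\alpha+o(1)$.

We can take $H$ arbitrarily large and $q_0$ arbitrarily small, and the claimed rates are continuous. So for $x>0$ it suffices to find the tails of $Q$.

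*Lower tail.* Let $0<x<1$, and define
$$
q(u)=\min\{1,\max\{x^{1-m},\sigma'(u)\}\},\qquad f(u)=\int_0^uq .
$$
Then $f\le x+\sigma$, with equality on $[\alpha x^m,\alpha]$. This interval carries the positive measure $d\log q$. On the event $\{Q\le x\}$, integration by parts gives
$$
-\int_0^\alpha\log q\,dA=\int A\,d\log q\le\nu\int f\,d\log q=-\nu\int_0^\alpha q\log q\,du .
$$
Markov's inequality, applied to $\exp(\int\log q\,dA)$, yields
$$\mathbb P(Q\le x)\le\exp\Big(-\nu\int_0^\alpha\Lambda(q(u))\,du\Big).$$

Conversely, change the intensity of $A$ to $\nu q$. Then $A/\nu\to f$ uniformly on $[0,H]$, and the log-likelihood ratio divided by $\nu$ tends to $\int_0^\alpha\Lambda(q)\,du$, both in probability. This gives the matching lower bound for $\mathbb P(Q\le x+\eta)$, for every $\eta>0$. Another integration by parts evaluates the rate:
$$
\int_0^\alpha\Lambda(q(u))\,du=-\int_{x^{1-m}}^1\alpha q^\beta\log q\,dq=(1-m)\Lambda(x).
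$$

The case $x=1$ follows by monotonicity. For $x=0$, Lemma 1(b) and a pause in arrivals give
$$
e^{-2\alpha\eta^m\nu}\,\mathbb P(N\le\eta\nu)\le\mathbb P(N=0)\le\mathbb P(N\le\eta\nu),
$$
and we let $\eta\downarrow0$. The claim about $B$ then follows from the renewal identity $\mathbb P(N=0)=1/(1+\lambda\,\mathbb EB)$, written in the original units.

*Upper tail.* Let $x>1$. By (2), $x+\sigma(u)>u$ for all $u$. The function minimized in $I(x)$ tends to infinity as $u\to0$ or $u\to\infty$. So the minimum is attained and is continuous in $x$.

Cramér's theorem at a minimizer gives the lower bound on $\mathbb P(Q\ge x)$. Chernoff's inequality and a union bound over a grid of mesh $1/\nu$ in $[0,H+1]$ give the matching upper bound.

*Strict inequality.* Let $u$ be a minimizer and put $q=(x+\sigma(u))/u$. By (2), $x=qu-\sigma(u)\le q^\alpha$, so $q\ge x^{1-m}$. Also $\sigma(u)-ur\ge-r^\alpha$, with equality for only one value of $r$. Therefore
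$$
I(x)=\int_1^q u(q-r)\frac{dr}r\ge\int_1^{x^{1-m}}\big(x+\sigma(u)-ur\big)\frac{dr}r>\int_1^{x^{1-m}}(x-r^\alpha)\frac{dr}r=(1-m)\Lambda(x).\qquad∎
$$

## 6 Conclusions

For a sub-linear HTQ with finitely many ramps, traffic on every link and limited recirculation, the PS product form gives the correct leading order and the correct Gaussian fluctuations as the arrival rate grows. Its error is $n^{1/3+o(1)}$, and it underestimates the mean. For one ramp and one-lap trips, it also gives the correct exponential rate for short queues and for the mean busy period, but it overestimates the probability of long queues.

We have not treated continuous entry or distance distributions, or links that carry no traffic. We also do not know whether the factor $n^\varepsilon$ in Theorem 1 can be removed, or whether the theorem holds without Assumption 1.

The constant $1/2$ in that assumption cannot be raised within our method. With one ramp, two-lap trips and $m=1/2$, we have $\mathsf M=1/2$, and the homogeneous form of (8) is
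$$2\theta(t)=\theta(t-2\tau_1)-\theta(t-\tau_1).$$
Every function with $\theta(t+\tau_1)=-\theta(t)$ solves this equation, so the linearized network has undamped oscillations. Whether they change the stationary fluctuations of the HTQ is open.

## 7 Appendix

The first lemma is the Komlós–Major–Tusnády theorem [13] for a Poisson process. We apply it separately to positive and negative times.

**Lemma 5.** *A Poisson process $\Pi$ of rate $1$ and a standard Brownian motion $W$ can be coupled so that, for all $T\ge2$ and $z\ge0$,*
$$
\mathbb P\Big(\sup_{0\le t\le T}|\Pi(t)-t-W(t)|>C\log T+z\Big)\le Ce^{-cz}.
$$

**Lemma 6.** *For every $\varepsilon>0$, we have $d_W(\pi_\nu,\mathcal N(\nu,\alpha\nu))=O(\nu^\varepsilon)$ as $\nu\to\infty$.*

*Proof.* Fix $\delta\in(0,1/6)$. For $|k-\nu|\le\nu^{1/2+\delta}$, Stirling's formula gives
$$
\pi_\nu(k)=c_\nu\,e^{-(k-\nu)^2/(2\alpha\nu)}\big(1+O(\nu^{-1/2+3\delta})\big),
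$$
where $c_\nu$ does not depend on $k$. By log-concavity, the mass and the first moment outside this range decay faster than any power of $\nu$.

The same statements hold for $\mathcal N(\nu,\alpha\nu)$ rounded to the nearest integer. The two discrete laws are thus within total variation distance $O(\nu^{-1/2+3\delta})$, and hence within Wasserstein distance $O(\nu^{4\delta})$. Rounding adds at most $1$. ∎
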